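\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\Wtwo}{\mathsf{W[2]}}
\newcommand{\COV}{\textnormal{\textsc{Min-UnCoverage}}}
\newcommand{\SAT}{\textnormal{\textsc{Min-Unsat SAT}}}
\newcommand{\CSP}{\textnormal{\textsc{Min-Unsat CSP}}}
\newcommand{\MLP}{\textnormal{\textsc{Minimum Label Path}}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\miss}{\operatorname{miss}}
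\newcommand{\val}{\operatorname{val}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\F}{\mathbb F}

\title{From Satisfiability to Parameterized Approximation\\
of the Unsatisfied Weight on Deletion-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CSP{} and \SAT{}, at most $k$ variables are set to true so as to minimize
the weight of the violated constraints or clauses. \COV{} is the monotone
case. An approximation algorithm for any of these problems must solve the
\emph{exact problem} of finding a solution of cost zero when one exists. We
prove a converse. On every class of instances closed under deleting
constraints, an FPT algorithm for the exact problem yields, for each fixed
$\delta>0$, a randomized FPT $(1+\delta k)$-approximation for arbitrary
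positive rational weights. For randomized algorithms on these classes, the
zero optimum is therefore the only obstruction to a finite factor.

The linear factor is optimal. For each of the three problems we construct such
a class whose exact problem is FPT, but which has no deterministic FPT
$o(k)$-approximation unless $\FPT=\Wone$. Randomized algorithms are excluded
under the randomized form of this assumption. The same lower bound holds for
\MLP{} parameterized by the path length $k$, where factor $k$ is trivial.

Two settings allow much better factors. Consider a class of CNF formulas of
bounded semi-ladder index, closed under deleting clauses, in which at most one
variable of each of $k$ colors may be true. There, a deterministic reduction
turns any FPT algorithm for the exact problem into an efficient parameterized
approximation scheme (EPAS). The linear lower bound returns if we drop the
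index bound, the colors, or the restriction to clauses. Finally, we give an
unconditional randomized EPAS for \COV{} on set systems with bounded Helly
numbers. These include all systems of bounded semi-ladder index and all
balanced or totally unimodular systems.
\end{abstract}

\section{Introduction}

A selection of $k$ sets can be judged by the weight it covers or by the weight
it leaves uncovered. The second quantity, the \emph{residual}, is the more
demanding one to approximate when the optimum covers almost everything. If the
optimum residual is zero, any multiplicative guarantee forces the algorithm to
find a complete cover. The same holds for the weight of the constraints
violated by an assignment with at most $k$ true variables.

Kar, Saha and Sahu~\cite{KSS} recently studied these objectives, under the
names \COV{}, \SAT{} and \CSP{}, for five restrictions on the incidence graph.
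They obtained approximation schemes for constraints of bounded arity and for
coverage with bounded semi-ladder index. They ruled out every finite factor
for coverage with bounded VC dimension, and for SAT with bounded variable
frequency or a biclique-free incidence graph. They point out that each of
these lower bounds comes from the hardness of recognizing a zero optimum, and
that none separates two positive values.

Their results show a striking pattern. For each restriction they consider,
either the zero optimum is hard to recognize or there is an approximation
scheme. Two questions follow. Can anything other than the zero optimum rule
out a finite factor? When the zero optimum is tractable, which factor does
that guarantee? We answer both for all classes closed under deleting
constraints, and we identify a setting in which the pattern holds for every
such class.

\paragraph*{Classes and selection rules.}
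A class of instances is \emph{deletion-closed} if removing a constraint, or a
ground element in the case of coverage, never leads out of the class. All five
restrictions of~\cite{KSS} have this property. So does every hereditary
restriction on the incidence graph and every restriction on the constraint
language. The \emph{exact problem} on a class asks for a feasible solution of
cost zero, if there is one. Under the usual \emph{cardinality rule}, a
solution is feasible if it selects at most $k$ objects. Under the
\emph{colorful rule}, the objects have $k$ colors and at most one of each
color may be selected.

\paragraph*{Our results.}
We begin with the general transfer theorem and the matching lower bounds, and
then turn to approximation schemes. Table~\ref{tab:results} gives an overview.

\paragraph*{The zero optimum is the only barrier.}
Suppose the exact problem is FPT on a deletion-closed class, under either
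rule. For every $\delta\in(0,1]$, we obtain a randomized
$(1+\delta k)$-approximation of the weighted residual in time
$f(k)N^{O(1/\delta)}$, where $N$ is the input size
(Theorem~\ref{thm:transfer}). Hence a deletion-closed class has a randomized
finite-factor FPT approximation if and only if its exact problem has a
randomized FPT algorithm. Moreover, any finite factor, even one that depends
on $N$, can be improved to $1+\delta k$ (Corollary~\ref{cor:equivalence}).

\paragraph*{The linear factor is optimal.}
For each of the three problems, we give a deletion-closed class whose exact
problem is FPT but which has no deterministic FPT $o(k)$-approximation, unless
$\FPT=\Wone$ (Theorems~\ref{thm:hard-sparse} and~\ref{thm:hard-cover}). A
randomized one would give randomized FPT algorithms for all of $\Wone$. These
are gaps between positive optimum values. They exhibit a third behavior, lying
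between the two found in~\cite{KSS}.

For \SAT{} and \CSP{}, our classes have $K_{2,2}$-free incidence graphs and
their exact problem is a reachability problem. The lower bound goes through
\MLP{}, which asks for a source--sink path with the fewest distinct labels.
When all such paths have $k$ arcs, any of them is a $k$-approximation. We show
that no FPT algorithm achieves $o(k)$ unless $\FPT=\Wone$
(Theorem~\ref{thm:path}). The reduction encodes the inconsistency of a
candidate clique as a polynomial, and each segment of the path checks that
this polynomial vanishes to high order at a different point. In a no-instance,
the polynomials that pass the checks span a space of large dimension, which
requires many labels.

\paragraph*{From satisfiability to an approximation scheme.}
Bounded semi-ladder index does not by itself make \SAT{}
approximable~\cite{KSS}. We show that, under the colorful rule, it does
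exclude the intermediate behavior. A deletion-closed class of such instances
has an EPAS if its exact problem is FPT, and has no finite-factor FPT
approximation otherwise (Theorem~\ref{thm:scheme}). The reduction is
deterministic. Besides closure under deletion, the theorem assumes clauses,
colors and bounded semi-ladder index. Each of our three hard classes fails
just one of these assumptions, so none can be dropped unless $\FPT=\Wone$.

\paragraph*{Bounded Helly numbers.}
Suppose that, in a set system and all its subsystems, the absence of a cover
by $j\le k$ sets is always witnessed by $h$ elements. We give a randomized
EPAS for weighted \COV{} parameterized by $k+h$, without assuming an exact
algorithm (Theorem~\ref{thm:helly}). This condition is strictly weaker than
bounded semi-ladder index. It also holds for balanced and totally unimodular
incidence matrices.

\begin{table}[ht]
\centering\small
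\begin{tabularx}{\textwidth}{@{}lllXX@{}}
\toprule
\textbf{Problem} & \textbf{Incidence graph} & \textbf{Rule}
 & \textbf{On every class} & \textbf{On some class}\\
\midrule
all three & arbitrary & either
 & $1+\delta k$ (Thm.~\ref{thm:transfer})
 & no $o(k)$ (Thm.~\ref{thm:hard-cover})\\
CSP & $K_{2,2}$-free & either
 & $1+\delta k$ (Thm.~\ref{thm:transfer})
 & no $o(k)$ (Thm.~\ref{thm:hard-sparse})\\
SAT & $K_{2,2}$-free & cardinality
 & $1+\delta k$ (Thm.~\ref{thm:transfer})
 & no $o(k)$ (Thm.~\ref{thm:hard-sparse})\\
SAT & semi-ladder index $\le d$ & colorful
 & EPAS (Thm.~\ref{thm:scheme}) & ---\\
\bottomrule
\end{tabularx}
\caption{FPT approximability on deletion-closed classes whose exact problem is
FPT. The factor $1+\delta k$ is achieved by a randomized algorithm for each
fixed $\delta>0$. The lower bounds assume $\FPT\ne\Wone$, or its randomized
form for randomized algorithms.}
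\label{tab:results}
\end{table}

\paragraph*{Related work.}
Skowron and Faliszewski~\cite{SF} gave a parameterized scheme for the
uncovered objective with unit weights and bounded element frequency; see also
the survey~\cite{FKLM}. On the maximization side, schemes are known for bounded
VC dimension~\cite{BKL,Kundu}, and finite Boolean languages have been
classified~\cite{KSSmax}. Those guarantees say nothing about a residual that
is much smaller than the total weight.

The sampling argument behind Theorem~\ref{thm:transfer} comes from learning
theory. Kearns and Li~\cite{KL} tolerate malicious errors by drawing samples
small enough to be error-free with noticeable probability, and the union bound
is Occam's razor~\cite{BEHW}. Berman and Karpinski~\cite{BK} use a related idea
for unsatisfied linear equations. Our contribution here is to show that it
characterizes finite-factor approximability in the parameterized setting, and
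that the resulting factor is optimal.

Hassin, Monnot and Segev~\cite{HMS} studied polynomial-time approximation of
\MLP{}, and Fellows, Guo and Kanj~\cite{FGK} studied its exact parameterized
complexity. Strong gaps are known for label-minimization problems
parameterized by the number of labels~\cite{GLRZ}, but there the number of
constraints is not bounded in terms of the parameter. With the path length as
parameter, hardness of every constant factor follows from the Average Baby PIH
of Liu et al.~\cite{LCLLZ}. We know of no earlier linear bound under
$\FPT\ne\Wone$. Our reduction uses the encoding of cliques as vector
sums~\cite{ALW,Lin} and the Wronskian argument with which Guruswami and
Kopparty~\cite{GK} construct the subspace designs of Guruswami and
Xing~\cite{GX}.

Theorem~\ref{thm:scheme} uses the skeletons and nets of
Guillemot~\cite{Guillemot} and Kundu et al.~\cite{Kundu}, together with the
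averaging step of~\cite{KSS}. Those papers search a tree of skeletons for one
good solution. We use a whole tree as a small set of clauses \emph{all} of
whose solutions are good, which lets us combine it with an arbitrary exact
algorithm. Theorem~\ref{thm:helly} builds on Clarkson's
algorithm~\cite{Clarkson}, the sampling lemma of G\"artner and
Welzl~\cite{GW01}, and the connection between lexicographic Helly theorems and
LP-type problems~\cite{Halman}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:transfer}
proves the transfer theorem and Section~\ref{sec:hard} the lower bounds.
Sections~\ref{sec:scheme} and~\ref{sec:helly} give the two approximation
schemes. Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a nonempty set $X$ of Boolean variables, a collection
$\cC$ of constraints, weights $w\colon\cC\to\mathbb Q_{>0}$ written in binary,
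and an integer $k\ge1$. As in~\cite{KSS}, a constraint lists either its
satisfying or its falsifying tuples. We identify an assignment with its set
$A\subseteq X$ of true variables. Let $\viol(A)$ be the set of constraints
that $A$ violates, and let $\cost(A)=w(\viol(A))$.

\begin{definition}[The problems]
Under the \emph{cardinality rule}, $A$ is feasible if $|A|\le k$. Under the
\emph{colorful rule}, the instance includes a coloring $\chi\colon X\to[k]$,
and $A$ is feasible if $\chi$ is injective on $A$. \CSP{} asks for a feasible
$A$ of minimum cost, and $\OPT$ denotes this minimum. In \SAT{} all
constraints are non-tautological clauses. In \COV{} they are clauses without
negative literals. We then call the variables \emph{sets} and the clauses
\emph{elements}.
\end{definition}

\begin{definition}[Classes and the exact problem]
A \emph{class} is a set of instances without weights. Its members include $k$
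and, under the colorful rule, $\chi$. Weighted problems on a class allow
arbitrary weights. A class is \emph{deletion-closed} if replacing $\cC$ by a
subcollection, with everything else unchanged, preserves membership. The
\emph{exact problem} asks for a feasible assignment satisfying all
constraints, or a report that there is none.
\end{definition}

An algorithm is FPT if it runs in time $f(k)N^{O(1)}$ for a computable $f$. An
EPAS returns a feasible solution of cost at most $(1+\eps)\OPT$ in time
$f(k,1/\eps)N^{O(1)}$. Further parameters are named when they occur. An
$o(k)$-approximation has a computable factor
$\rho\colon\mathbb N\to\mathbb Q_{\ge1}$ with $\rho(k)/k\to0$. A randomized
algorithm meets its guarantee with probability at least $1/2$, and every
solution it returns is checked. We allow coins with rational biases, which
fair bits simulate with exponentially small error.

The \emph{incidence graph} joins each variable to the constraints in which it
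occurs.

\begin{definition}[Semi-ladder index~\cite{FPST}]
Variables $a_1,\dots,a_\ell$ and constraints $b_1,\dots,b_\ell$ form a
\emph{semi-ladder of order $\ell$} if each $a_i$ is adjacent to
$b_1,\dots,b_{i-1}$ but not to $b_i$. The \emph{semi-ladder index} is the
largest such $\ell$.
\end{definition}

A $K_{2,2}$-free graph has index at most three, since $a_3,a_4,b_1,b_2$ would
form a $K_{2,2}$.

\paragraph*{Scales and samples.}
Let $w_{\min}$ be the smallest weight. The \emph{scales} of an instance are the
numbers $2^iw_{\min}$ with $0\le i\le\lceil\log_2(w(\cC)/w_{\min})\rceil$.
There are polynomially many. If $\OPT>0$, some scale $t$ satisfies
$\OPT\le t\le2\OPT$, and we call it \emph{correct}.

A \emph{$(t,L)$-sample} is the union $Y\subseteq\cC$ of $L$ independent rounds.
In one round, each constraint $C$ is picked independently with probability
$\min\{1,w(C)/(2t)\}$.

\begin{lemma}[Sampling]\label{lem:sample}
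Let $Y$ be a $(t,L)$-sample.
\begin{enumerate}
\item If $B\subseteq\cC$ and $w(B)\le t$, then
$\Pr[Y\cap B=\emptyset]\ge2^{-L}$.
\item The events $C\in Y$ are independent, and
$\Pr[C\notin Y]\le\exp(-Lw(C)/(2t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the union bound, one round meets $B$ with probability at most
$w(B)/(2t)\le1/2$. The second statement follows from
$\max\{0,1-x\}\le e^{-x}$.
\end{proof}

\section{A $(1+\delta k)$-Approximation from Any Exact Algorithm}
\label{sec:transfer}

Fix a deletion-closed class $\cK$, an algorithm $\mathcal E$ for its exact
problem, and a rational $\delta\in(0,1]$. The algorithm $\mathcal E$ may be
randomized.

\paragraph*{Algorithmic idea.}
We give $\mathcal E$ a sample of the constraints. The sample must avoid the
constraints violated by an optimum solution, and it must contain a violated
constraint of every expensive solution. Logarithmically many rounds meet the
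first requirement with inverse polynomial probability. They also meet the
second, because there are only $N^{O(k)}$ solutions and an expensive one
violates about $\delta k$ times more weight than the optimum.

Put $q=|X|+1$ and $L=\lceil8/\delta\rceil\lceil\log_2q\rceil$. The algorithm
has three steps.
\begin{enumerate}
\item Run $\mathcal E$ on the whole instance and record its solution, if any.
\item For every scale $t$, repeat the following trial $2^{L+2}$ times. Draw a
$(t,L)$-sample $Y$, run $\mathcal E$ on the instance with constraints $Y$, and
record its solution, if any.
\item Among $\emptyset$ and the recorded solutions, return one of least cost
in the original instance.
\end{enumerate}

\begin{lemma}[One trial]\label{lem:trial}
If $\OPT>0$ and $t$ is correct, then with probability at least $2^{-L-2}$ a
trial records a solution of cost at most $(1+\delta k)\OPT$.
\end{lemma}

\begin{proof}
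Let $O$ be an optimum solution and $B=\viol(O)$. Condition on
$Y\cap B=\emptyset$, which has probability at least $2^{-L}$ by
Lemma~\ref{lem:sample}. Then $O$ satisfies $Y$, and the distribution of
$Y\setminus B$ is unchanged.

Call a feasible $A$ \emph{expensive} if $\cost(A)>(1+\delta k)\OPT$. In that
case $w(\viol(A)\setminus B)>\delta k\OPT\ge\delta kt/2$. By
Lemma~\ref{lem:sample}, the conditional probability that $A$ satisfies $Y$ is
at most
\[
  \exp(-L\delta k/4)\le\exp(-2k\log_2q)\le q^{-2k}.
\]
There are at most $q^k$ feasible solutions. So with conditional probability at
least $1-q^{-k}\ge1/2$, no expensive solution satisfies $Y$. The sampled
instance belongs to $\cK$ and is satisfiable, so $\mathcal E$ finds a solution
with probability at least $1/2$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $\cK$ be a deletion-closed class, under either rule, whose exact problem
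has a deterministic or randomized algorithm running in time $f(k)N^{O(1)}$.
For every rational $\delta\in(0,1]$, weighted \CSP{} on $\cK$ has a randomized
$(1+\delta k)$-approximation running in time $f(k)N^{O(1/\delta)}$.
\end{theorem}

\begin{proof}
If $\OPT=0$, the first step succeeds with probability at least $1/2$.
Otherwise, by Lemma~\ref{lem:trial}, all trials for a correct scale fail with
probability at most $1/e$. The number of trials per scale is
$2^{L+2}\le4(2q)^{\lceil8/\delta\rceil}$.
\end{proof}

\begin{corollary}\label{cor:equivalence}
For every deletion-closed class $\cK$ of coverage, SAT or CSP instances, the
following are equivalent.
\begin{enumerate}
\item The exact problem on $\cK$ has a randomized FPT algorithm.
\item With unit weights, the residual on $\cK$ has a randomized FPT
approximation with some finite factor, which may depend on $k$ and $N$.
\item For every fixed $\delta>0$, the weighted residual on $\cK$ has a
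randomized FPT $(1+\delta k)$-approximation.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:transfer} shows that (1) implies (3), which implies (2). An
algorithm as in (2) returns cost zero when $\OPT=0$, which gives (1).
\end{proof}

Suppose $\cK$ is also closed under fixing variables to false, as it is for any
hereditary restriction on the incidence graph. Then it suffices to
\emph{decide} whether $\OPT=0$. Indeed, go through the variables and fix each
one to false if this keeps the optimum zero. The variables that remain form a
solution. Note also that Lemma~\ref{lem:trial} uses the selection rule only to
count the feasible solutions. It therefore allows any further requirement that
$\mathcal E$ respects, such as exact cardinality, connectivity, or
independence in a matroid.

\section{Hardness of Every Sublinear Factor}\label{sec:hard}

All reductions in this section are deterministic. We state their consequences
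for deterministic approximation algorithms. A randomized approximation
algorithm would in the same way give randomized FPT algorithms for $\Wone$ or
$\Wtwo$.

\subsection{Hardness for Minimum Label Path}

An instance of \MLP{} is a layered acyclic digraph with one source, one sink
and a label on each arc. Parallel arcs are allowed. The goal is a source--sink
path with the fewest distinct labels, and the parameter is the common length
of these paths. We need the following form of a lemma of Guruswami and
Kopparty~\cite{GK}, whose short proof we include.

\begin{lemma}[Wronskian bound]\label{lem:wronskian}
Let $p>D$ be a prime. Let $W$ be a space of polynomials in $\F_p[Z]$ of degree
less than $D$, of dimension $u$ with $1\le u\le s$. Suppose that, for each of
$R$ distinct points $\alpha\in\F_p$, the space $W$ contains a nonzero multiple
of $(Z-\alpha)^s$. Then $R(s-u+1)\le uD$.
\end{lemma}

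\begin{proof}
Choose a basis $f_1,\dots,f_u$ of monic polynomials with distinct degrees
$e_1,\dots,e_u$. Let $\Delta$ be the determinant of the matrix of derivatives
$f_i^{(j)}$, where $1\le i\le u$ and $0\le j<u$. Its degree is at most
$\sum_ie_i-\binom u2\le uD$, and the coefficient of $Z^{\sum_ie_i-\binom u2}$
is
\[
  \det\bigl(e_i(e_i-1)\cdots(e_i-j+1)\bigr)_{i,j}
  =\prod_{i<i'}(e_{i'}-e_i).
\]
This is nonzero in $\F_p$ because $p>D$. Hence $\Delta\ne0$.

A change of basis multiplies $\Delta$ by a nonzero scalar. For one of the given
points $\alpha$, take a basis containing a multiple of $(Z-\alpha)^s$. Its row
of the matrix is divisible by $(Z-\alpha)^{s-u+1}$, and so is $\Delta$.
Comparing degrees proves the lemma.
\end{proof}

\paragraph*{Construction.}
We reduce from \textsc{Multicolored Clique}, which is
$\Wone$-hard~\cite{Cygan}. Let $G$ have $n$ vertices and color classes
$V_1,\dots,V_c$, where $c\ge2$. Let $E_{ab}$ be the set of edges between $V_a$
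and $V_b$. Put $g=c(c-1)$ and $r=c+\binom c2$, and number the $r$ sets $V_a$
and $E_{ab}$ as $\Lambda_1,\dots,\Lambda_r$. The labels will be the members of
these sets. The construction also depends on an integer $R\ge1$, chosen later.

Let $s$ be the least integer with $s\ge\max\{2R,2g\}$ and $s^s\ge n$. Choose a
prime $p$ with $gs<p\le2gs$. Since $p^s\ge n$, we can give the vertices
distinct names in $\F_p^s$. Divide $\F_p^{gs}$ into $g$ blocks of length $s$,
one for each ordered pair $(a,b)$ of distinct colors. Each label $o$ receives
a vector $\varphi(o)$, which is zero except as follows.
\begin{itemize}
\item For $v\in V_a$, every block $(a,b)$ of $\varphi(v)$ holds the name of
$v$.
\item For an edge $vv'$ with $v\in V_a$ and $v'\in V_b$, block $(a,b)$ holds
minus the name of $v$, and block $(b,a)$ holds minus the name of $v'$.
\end{itemize}
Thus labels $o_1\in\Lambda_1,\dots,o_r\in\Lambda_r$ satisfy
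$\sum_i\varphi(o_i)=0$ exactly when they are the vertices and edges of a
multicolored clique. We regard each vector as the coefficient list of a
polynomial of degree less than $gs$.

The digraph $\Gamma$ consists of $R$ segments in series. Segment $j\in[R]$ has
layers $0,\dots,r$, whose nodes are residues modulo $(Z-j)^s$. Layers $0$ and
$r$ contain only the residue zero, and the other layers contain all residues.
For each node $a$ in layer $i-1$ and each $o\in\Lambda_i$, add an arc with
label $o$ from $a$ to the node $a+\varphi(o)$ of layer $i$, if that node
exists. Identify the last node of each segment with the first node of the
next. Every source--sink path has $m=Rr$ arcs, and the arcs leaving any one
node have distinct labels.

\begin{claim}\label{clm:size}
The digraph $\Gamma$ can be built in time $f(c,R)\,n^{O(1)}$ for a computable
$f$.
\end{claim}

\begin{proof}
Each layer has at most $p^s\le(2gs)^s\le s^{2s}$ nodes. If $s=\max\{2R,2g\}$,
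this bound depends only on $c$ and $R$. Otherwise $(s-1)^{s-1}<n$. Since
$s\ge4$, we then have $s^s\le(s-1)^{2(s-1)}<n^2$, and so $p^s<n^4$.
\end{proof}

\begin{claim}\label{clm:gap}
If $G$ has a multicolored clique, some source--sink path of $\Gamma$ has $r$
distinct labels. Otherwise, every source--sink path has at least $R/(2g)$
distinct labels.
\end{claim}

\begin{proof}
The vectors of the $r$ labels of a clique sum to zero, so these labels can be
followed through every segment.

Suppose there is no clique, and consider a source--sink path. Let $f_j$ be the
sum of $\varphi(o)$ over its $r$ labels in segment $j$. Then $f_j\ne0$, and
$(Z-j)^s$ divides $f_j$ because the segment ends at residue zero. Let $u$ be
the dimension of the span of $f_1,\dots,f_R$. We have $1\le u\le R\le s/2$,
and the points $1,\dots,R$ are distinct in $\F_p$.
Lemma~\ref{lem:wronskian} with $D=gs$ gives $Rs/2\le ugs$, so $u\ge R/(2g)$.
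Every $f_j$ lies in the span of the vectors of the labels on the path. Hence
the path has at least $u$ distinct labels.
\end{proof}

\begin{theorem}\label{thm:path}
Unless $\FPT=\Wone$, \MLP{} parameterized by the path length $k$ has no FPT
$o(k)$-approximation.
\end{theorem}

\begin{proof}
Let $\rho$ be the factor of such an algorithm. Given $G$, search for the least
$R$ with $r\rho(Rr)<R/(2g)$. It exists because $\rho(k)=o(k)$, and it depends
only on $c$. Build $\Gamma$, and reject if the sink is unreachable. Otherwise,
by Claim~\ref{clm:gap}, the algorithm returns a path with fewer than $R/(2g)$
labels exactly when $G$ has a multicolored clique. By Claim~\ref{clm:size},
this takes FPT time in $c$.
\end{proof}

\subsection{Hardness for \SAT{} and \CSP{} on $K_{2,2}$-Free Instances}

\paragraph*{Construction.}
Take a variable $y_a$ for each node $a$ of $\Gamma$ and a variable $x_e$ for
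each arc $e$. The \emph{path clauses} are the unit clause
$(y_{\mathrm{source}})$, the clause
$\neg y_a\vee\bigvee_{e\text{ leaves }a}x_e$ for every node $a$ other than the
sink, and the clause $\neg x_e\vee y_{\mathrm{head}(e)}$ for every arc $e$. We
charge for labels in two different ways.
\begin{itemize}
\item The CSP instance $I_\Gamma$ has, for each label $o$, a constraint of
weight one saying that $x_e$ is false for all arcs $e$ with label $o$. Set
$k=2m+1$. For the colorful rule, give one color to each layer of nodes and
each layer of arcs.
\item The SAT instance $J_\Gamma$ has, for each label $o$, a new variable $z_o$
and a clause $(\neg z_o)$ of weight one. It also has the clause
$\neg x_e\vee z_o$ for each arc $e$ with label $o$. Set $k=3m+1$ and use the
cardinality rule.
\end{itemize}
All other constraints have weight $k$. Let $\cK_I$ and $\cK_J$ be the classes
obtained from all instances $I_\Gamma$ and $J_\Gamma$, respectively, by
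deleting constraints.

In both instances, two constraints share at most one variable. For a node
clause and a label constraint, this holds because the arcs leaving a node have
distinct labels. For a node clause and an arc clause, it holds because no arc
is a loop. The other cases are immediate. Hence the incidence graphs are
$K_{2,2}$-free.

\begin{claim}\label{clm:reach}
The exact problem is solvable in polynomial time on $\cK_I$, under either
rule, and on $\cK_J$.
\end{claim}

\begin{proof}
If the clause $(y_{\mathrm{source}})$ was deleted, return $\emptyset$.
Otherwise, form a digraph on the variables $y_a$ and $x_e$. Each of them is
negated in at most one surviving path clause. Draw arcs from it to the
positive variables of that clause, and call it \emph{terminal} if there is no
such clause. Let $e$ have label $o$. In $\cK_I$, call $x_e$ \emph{forbidden}
if the constraint of $o$ survives. In $\cK_J$, call it forbidden if both
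$\neg x_e\vee z_o$ and $(\neg z_o)$ survive.

Following true positive literals from $y_{\mathrm{source}}$ shows that every
satisfying assignment contains a path to a terminal with no forbidden
variable. Conversely, take such a path. It has at most $2m+1$ variables, all
from different layers, and setting exactly these to true satisfies the
surviving path clauses. In $\cK_I$ this is a solution. In $\cK_J$, also set
$z_o$ to true whenever the path contains some $x_e$ whose clause
$\neg x_e\vee z_o$ survives. This adds at most $m$ variables. It violates no
clause $(\neg z_o)$, because $x_e$ is not forbidden. A graph search therefore
solves the exact problem.
\end{proof}

\begin{theorem}\label{thm:hard-sparse}
There are deletion-closed classes of
\begin{enumerate}
\item \CSP{} instances, under either rule, and
\item \SAT{} instances, under the cardinality rule,
\end{enumerate}
with $K_{2,2}$-free incidence graphs and a polynomial-time exact problem, on
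which the weighted residual has no FPT $o(k)$-approximation unless
$\FPT=\Wone$. This holds even for integer weights at most $k$ and under the
promise $\OPT>0$.
\end{theorem}

\begin{proof}
Take $\cK_I$ and $\cK_J$. In $I_\Gamma$ and $J_\Gamma$, a source--sink path
with $\ell$ labels gives a feasible solution of cost $\ell$. Conversely, a
solution of cost less than $k$ satisfies all constraints of weight $k$. It
therefore contains a source--sink path and pays for each label on it. In
particular, $\OPT\ge1$. Since $k\ge R$, Claim~\ref{clm:gap} shows that
$\OPT\le r$ if $G$ has a multicolored clique, and $\OPT\ge R/(2g)$ otherwise.
As $R\le k\le3Rr+1$, we can choose $R$ with $r\rho(k)<R/(2g)$ and conclude as
in Theorem~\ref{thm:path}.
\end{proof}

\subsection{Hardness for \COV{}}

For coverage we use a different idea. Any $k-1$ elements of weight one can be
left uncovered by some solution that covers everything else. So the exact
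problem is trivial once $k-1$ of these elements are deleted, and it has few
candidate solutions before that. Leaving fewer than $k-1$ elements uncovered
will require solving a hard problem.

\paragraph*{Construction.}
We reduce from \textsc{Multicolored Set Cover}. The input is a universe $H$,
sets $S_v\subseteq H$ for $v\in V=[n]$, and a partition of $V$ into nonempty
parts $V_1,\dots,V_r$. The question is whether $H$ can be covered with one set
from each part. This is $\Wtwo$-hard, as one sees by taking $r$ copies of the
family in a \textsc{Set Cover} instance~\cite{Cygan}. Let $k\ge r+1$.

The members of $V$ are the \emph{light} elements and have weight one. The
\emph{heavy} elements have weight $k$ and are of three kinds:
\begin{itemize}
\item the elements of $H$;
\item the \emph{grid elements} $(i,j)\in[k]^2$;
\item the \emph{links} $\lambda(j,b,a)$, for $1\le j<k$ and distinct
$a,b\in\{0,\dots,n+1\}$.
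\end{itemize}
The grid has $k$ rows, $k$ columns and $k$ cyclic diagonals, where diagonal
$\ell$ consists of the pairs with $j-i\equiv\ell\pmod k$. Two lines of
different kinds always meet. We define four kinds of sets.
\begin{itemize}
\item \emph{Row sets} of color $i$. For $i\le r$ and $v\in V_i$, take the union
of row $i$, all links, $S_v$ and $V_i\setminus\{v\}$. For $i>r$, take row $i$
alone.
\item \emph{Column sets} of color $j$. For $0\le a<b\le n+1$, the set
$C(j,a,b)$ consists of column $j$, all of $H$, the light elements $v$ with
$a<v<b$, the links $\lambda(j,b',a')$ with $b'\ne b$, and the links
$\lambda(j-1,b',a')$ with $a'\ne a$.
\item \emph{Diagonal sets} of color $\ell$. For $\ell=1$ and each heavy element
$h$ outside the grid, take diagonal $1$ together with all elements outside the
grid except $h$. For $\ell>1$, take diagonal $\ell$ alone.
\item \emph{Escape sets} of color $i$. For each $j\in[k]$, take row $i$ without
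$(i,j)$, together with all elements outside the grid.
\end{itemize}
The instance has size polynomial in $n$, $|H|$ and $k$. Let $\cK_C$ be the
class obtained from these instances by deleting elements. Sets and elements
keep their names.

\begin{claim}\label{clm:cover}
Under either rule, the following hold.
\begin{enumerate}
\item For every heavy element, some feasible solution misses only that
element.
\item For every $k-1$ light elements, some feasible solution misses only those
elements.
\item A feasible solution that covers all heavy elements either misses at
least $k-1$ light elements, or consists of one row set of each color. In the
latter case, let $v_1,\dots,v_r$ index its first $r$ sets. Then
$S_{v_1},\dots,S_{v_r}$ cover $H$, and the solution misses exactly
$v_1,\dots,v_r$.
\end{enumerate}
\end{claim}

\begin{proof}
For a grid element $(i,j)$, take its escape set and a row set for every other
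row. For any other heavy element, take its diagonal set and the other $k-1$
diagonals. This proves (1).

Consider column sets $C(j,a_j,b_j)$ for $j\in[k]$. They miss the link
$\lambda(j,b,a)$ exactly when $b=b_j$ and $a=a_{j+1}$. So they cover all links
if and only if $b_j=a_{j+1}$ for all $j<k$. In that case
$1\le b_1<\dots<b_{k-1}\le n$, and these $k-1$ light elements are missed. If
also $a_1=0$ and $b_k=n+1$, nothing else is missed. This proves (2).

Every set has at most $k$ grid elements. A cover of the grid by at most $k$
sets therefore uses $k$ disjoint full lines, and these are all of one kind.
Diagonal sets miss a heavy element. Column sets that cover all links miss at
least $k-1$ light elements, as just shown. The statement about row sets
follows from their definition. This proves (3).
\end{proof}

\begin{theorem}\label{thm:hard-cover}
Under either rule, there is a deletion-closed class of \COV{} instances whose
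exact problem is solvable in time $k^kN^{O(1)}$, and on which the weighted
residual has no FPT $o(k)$-approximation unless $\FPT=\Wtwo$. This holds even
for integer weights at most $k$ and under the promise $\OPT>0$.
\end{theorem}

\begin{proof}
Consider a member of $\cK_C$. If a heavy element or at least $k-1$ light
elements were deleted, Claim~\ref{clm:cover} provides an explicit cover.
Otherwise, by part (3), a cover consists of row sets whose indices
$v_1,\dots,v_r$ were all deleted. We test these at most $k^r$ candidates.

In an instance with no deletions, a multicolored cover of $H$ gives a solution
of cost $r$. If there is no such cover, part (3) gives $\OPT\ge k-1$. It also
gives $\OPT\ge1$ in both cases. Given a factor $\rho(k)=o(k)$, search for the
least $k\ge r+1$ with $r\rho(k)<k-1$. An FPT $\rho(k)$-approximation then
decides the source instance in FPT time.
\end{proof}

\section{An EPAS for Colorful \SAT{} from an Exact Algorithm}
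\label{sec:scheme}

We now assume that the constraints are clauses, that the rule is colorful, and
that the semi-ladder index is at most $d$. Fix a rational $\eps\in(0,1]$.

\paragraph*{Algorithmic idea.}
Group the clauses by their set $T$ of negated variables. A solution $A$ can
violate clauses of group $T$ only if $T\subseteq A$, and it then faces a
coverage problem within the group. We replace each group by a small
\emph{certificate}: a subset of its clauses whose satisfaction forces the loss
in the whole group to be small. There may be polynomially many groups, so we
cannot guess a certificate for each separately. However, a colorful solution
contains at most one $T$ with any given set of colors. One guess per set of
colors therefore suffices.

For a weighted set system on $W\ne\emptyset$, an \emph{$\eta$-net} is a subset
of $W$ that meets every set of weight at least $\eta\,w(W)$. We use the
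following result of Kundu et al.~\cite{Kundu}, in the form given
in~\cite[Lemma~5.1]{KSS}.

\begin{lemma}[Deterministic nets]\label{lem:net}
For a weighted set system of semi-ladder index at most $d$ and
$\eta\in(0,1/2]$, an $\eta$-net of size $O((d+1)\eta^{-1}\log\eta^{-1})$ can be
found deterministically in time $f(d,1/\eta)N^{O(1)}$, for a computable $f$.
\end{lemma}

\begin{lemma}[Certificates]\label{lem:cert}
There is a computable bound $\beta=\beta(k,d,\eps)$ with the following
property. Given a weighted set system $(U,\cS)$ of semi-ladder index at most
$d$ and a rational $\tau>0$, one can compute a list
$Q_1,\dots,Q_\beta\subseteq U$ such that, for every family $\mathcal A$ of at
most $k$ sets:
\begin{enumerate}
\item if $\mathcal A$ covers some $Q_i$, it misses weight at most
$(1+\eps)\tau$;
\item if $\mathcal A$ misses weight at most $\tau$, it covers some $Q_i$.
\end{enumerate}
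The algorithm is deterministic and FPT in $k+d+1/\eps$.
\end{lemma}

\begin{proof}
A \emph{state} is a tuple $(M_1,\dots,M_k)$ of subsets of $U$ in which every
nonempty $M_i$ is contained in some set of $\cS$. Let $\cl(M_i)$ be the
intersection of the sets containing $M_i$ if $M_i\ne\emptyset$, and let
$\cl(\emptyset)=\emptyset$. Put $W=U\setminus\bigcup_i\cl(M_i)$. The state is
\emph{open} if $w(W)>(1+\eps)\tau$.

We grow a tree of states from $(\emptyset,\dots,\emptyset)$. At an open state,
use Lemma~\ref{lem:net} to compute an $\eta$-net for the system restricted to
$W$, where $\eta=\eps/(k(1+\eps))$. If the net is empty, add any element of
$W$. Choose one element $u$ of the net. The children are those tuples,
obtained by adding $u$ to a single $M_i$, that are again states. A state that
is not open has no children. The certificate of the tree is the set $Q$ of all
chosen elements.

To bound the tree, let $u_1,\dots,u_\ell$ be the elements of some $M_i$ in
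order of insertion. For $j\ge2$ we have
$u_j\notin\cl(\{u_1,\dots,u_{j-1}\})$, so some set contains
$u_1,\dots,u_{j-1}$ but not $u_j$. These sets and $u_2,\dots,u_\ell$ form a
semi-ladder, and hence $\ell\le d+1$. The depth is thus at most $k(d+1)$, and
the tree has at most $\nu=\sum_{j=0}^{k(d+1)}k^j$ nodes. If $z\ge1$ bounds the
size of the nets, there are at most $\beta=z^\nu$ ways to make all the
choices. We list the certificates of all these trees, with repetitions so that
the list has length exactly $\beta$.

For (1), suppose $A_1,\dots,A_j$ with $j\le k$ cover the certificate of a tree.
Walk down from the root, keeping $M_i\subseteq A_i$ for $i\le j$ and
$M_i=\emptyset$ for $i>j$. At an open state, the chosen element lies in some
$A_i$, and adding it to $M_i$ gives a child that keeps this invariant. So the
walk ends at a state that is not open. There $\cl(M_i)\subseteq A_i$ for
$i\le j$. Every missed element therefore lies in $W$, and
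$w(W)\le(1+\eps)\tau$.

For (2), suppose $\mathcal A$ misses weight at most $\tau$. At any open state,
it covers weight at least $w(W)-\tau>\frac{\eps}{1+\eps}w(W)$ inside $W$. One
of its sets therefore has weight more than $\eta\,w(W)$ inside $W$ and contains
an element of the net. Choosing such an element at every open state gives a
certificate covered by $\mathcal A$.
\end{proof}

\paragraph*{The reduction.}
Call $T\subseteq X$ \emph{relevant} if $\chi$ is injective on $T$ and the
collection $\cC_T$ of clauses whose negated variables are exactly $T$ is
nonempty. The empty set may be relevant, and there are at most $|\cC|$
relevant sets. For a relevant $T$, form the set system on $\cC_T$ in which each
variable $x\notin T$ covers the clauses that contain it. All these occurrences
are positive. The incidence graph of this system is an induced subgraph of the
original one, so its semi-ladder index is at most $d$. For $A\supseteq T$, let
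$\miss_T(A)$ be the weight that $A\setminus T$ leaves uncovered in this system.
Every feasible $A$ satisfies
\begin{equation}\label{eq:split}
  \cost(A)=\sum_{T\subseteq A,\ T\text{ relevant}}\miss_T(A).
\end{equation}

For a scale $t$, put $\gamma=\eps t/2^k$. A \emph{guess} assigns to every
$J\subseteq[k]$ a threshold
$\tau_J\in\{\gamma,2\gamma,\dots,\lceil2^k/\eps\rceil\gamma\}$ and an index
$i_J\in[\beta]$. For each relevant $T$, apply Lemma~\ref{lem:cert} to its
system with threshold $\tau_{\chi(T)}$, and let $Q_T\subseteq\cC_T$ be entry
$i_{\chi(T)}$ of the list. The guess defines the subformula
$\Psi=\bigcup_TQ_T$.

\begin{lemma}[Approximation guarantee]\label{lem:guess}
Suppose $\OPT>0$ and $t$ is correct. For some guess, $\Psi$ has a feasible
satisfying assignment, and every such assignment has cost at most
$(1+5\eps)\OPT$.
\end{lemma}

\begin{proof}
Let $O$ be an optimum solution. For each $J\subseteq[k]$, at most one relevant
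$T\subseteq O$ has $\chi(T)=J$. If there is none, put $\tau_J=\gamma$ and
$i_J=1$. Otherwise, let $\tau_J$ be the least positive multiple of $\gamma$
that is at least $\miss_T(O)$. This is an allowed value since
$\miss_T(O)\le t$. By Lemma~\ref{lem:cert}(2), we can choose $i_J$ so that $O$
satisfies $Q_T$. If $T\not\subseteq O$, then $O$ satisfies all of $\cC_T$
through a negative literal. Hence $O$ satisfies $\Psi$. Moreover,
by~\eqref{eq:split},
\[
  \sum_{J\subseteq[k]}\tau_J\le\OPT+2^k\gamma\le(1+2\eps)\OPT.
\]

Now let $A$ be any feasible assignment satisfying $\Psi$. For each relevant
$T\subseteq A$, the set $A\setminus T$ covers $Q_T$, so
Lemma~\ref{lem:cert}(1) gives $\miss_T(A)\le(1+\eps)\tau_{\chi(T)}$. Distinct
subsets of $A$ have distinct sets of colors. By~\eqref{eq:split},
\[
  \cost(A)\le(1+\eps)\sum_{J\subseteq[k]}\tau_J
  \le(1+\eps)(1+2\eps)\OPT\le(1+5\eps)\OPT.\qedhere
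\]
\end{proof}

\begin{theorem}\label{thm:scheme}
Let $\cK$ be a deletion-closed class of SAT instances under the colorful rule,
each given with a bound $d$ on its semi-ladder index. With parameter $k+d$, the
following are equivalent, both for deterministic and for randomized
algorithms.
\begin{enumerate}
\item The exact problem on $\cK$ has an FPT algorithm.
\item \SAT{} on $\cK$ has a finite-factor FPT approximation.
\item Weighted \SAT{} on $\cK$ has an EPAS.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the implication from (1) to (3) needs an argument. Run the exact algorithm
on the whole formula, and on $\Psi$ for every scale and every guess. Return the
cheapest of $\emptyset$ and the solutions found. Each $\Psi$ belongs to $\cK$
and has semi-ladder index at most $d$. There are
$(\beta\lceil2^k/\eps\rceil)^{2^k}$ guesses per scale, and each is processed in
FPT time. The first call handles $\OPT=0$, and Lemma~\ref{lem:guess} handles
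$\OPT>0$. Finally, replace $\eps$ by $\eps/5$.
\end{proof}

The class $\cK_C$ meets all hypotheses of the theorem except a bounded
semi-ladder index. The class $\cK_I$ meets all except the restriction to
clauses, and $\cK_J$ meets all except the colorful rule.

The theorem still applies to the cardinality rule when the colorful exact
problem is FPT for \emph{every} coloring of the formulas in the class. In that
case, run the scheme for each coloring in a $k$-perfect hash
family~\cite{AYZ}. One of these colorings is injective on an optimum solution.

\section{An EPAS for \COV{} with Bounded Helly Numbers}\label{sec:helly}

In this section we use the cardinality rule and write a coverage instance as
$(U,\cS,w,k)$, where $\cS=\{S_1,\dots,S_m\}$.

\begin{definition}[Helly number]
Let $h\ge1$. The system has \emph{$k$-Helly number at most $h$} if the
following holds for all $\cS'\subseteq\cS$, $Y\subseteq U$ and $1\le j\le k$.
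If $Y$ has no cover by at most $j$ sets of $\cS'$, then some $Z\subseteq Y$
with $|Z|\le h$ has no such cover either.
\end{definition}

\paragraph*{Algorithmic idea.}
We sample as in Section~\ref{sec:transfer}, but always take a canonical cover
of the sample. This cover is determined by a bounded number of elements, which
lets us avoid the union bound over all solutions.

The \emph{value} of a subfamily is the sum of $2^i$ over its members $S_i$. For
$Y\subseteq U$, let $\sigma(Y)$ be the cover of $Y$ by at most $k$ sets that
has least value, and let $\val(Y)$ be that value. If there is no such cover,
put $\val(Y)=\infty$. Let $b=kh$.

\begin{lemma}[Canonical covers]\label{lem:basis}
Suppose the $k$-Helly number is at most $h$. Every $Y\subseteq U$ has a subset
$Z$ with $|Z|\le b$ and $\val(Z)=\val(Y)$. Moreover, $\val(Y)$ and $\sigma(Y)$
can be computed in expected time $2^{O(b^2)}N^{O(1)}$.
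\end{lemma}

\begin{proof}
If $\val(Y)=\infty$, the definition provides $Z$. Otherwise, let
$\sigma(Y)=\{S_{i_1},\dots,S_{i_\ell}\}$ with $i_1>\dots>i_\ell$. For
$j\in[\ell]$, the set $Y\setminus(S_{i_1}\cup\dots\cup S_{i_{j-1}})$ has no
cover by at most $k-j+1$ sets of index less than $i_j$, since that would give a
cover of $Y$ of smaller value. Let $Z_j$ be a subset of size at most $h$ with
the same property, and put $Z=\bigcup_jZ_j$. A family of at most $k$ sets with
value less than $\val(Y)$ consists, for some $j$, of
$S_{i_1},\dots,S_{i_{j-1}}$ and sets of index less than $i_j$. It does not
cover $Z_j$. Hence $\val(Z)=\val(Y)$.

The function $\val$ is monotone. Adding $u$ to $Y$ increases it exactly when
$\sigma(Y)$ exists and misses $u$, and this depends only on $\val(Y)$ and $u$.
Thus $\val$ defines an LP-type problem of combinatorial dimension at most $b$.
Clarkson's algorithm~\cite{Clarkson,GW96} solves such a problem in an expected
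$O(b\log N)$ iterations. Each iteration solves a subproblem on $O(b^2)$
elements and tests every element for violation. We solve a subproblem in time
$2^{O(b^2)}N^{O(1)}$ by dynamic programming over the sets processed, the
number of sets chosen and the subset covered.
\end{proof}

\begin{theorem}\label{thm:helly}
Given a bound $h$ on the $k$-Helly number, weighted \COV{} has a randomized
$(1+\eps)$-approximation running in time $2^{O(k^2h^2+kh/\eps)}N^{O(1)}$.
\end{theorem}

\begin{proof}
If $\sigma(U)$ exists, return it. Otherwise, put $L=\lceil8b/\eps\rceil$. For
each scale $t$, compute $\sigma(Y)$ for $2^{L+2}$ independent $(t,L)$-samples
$Y$. Return the cheapest of $\emptyset$ and the families found.

Let $t$ be correct, and let $B$ be the set of elements missed by an optimum
solution. Condition on $Y\cap B=\emptyset$, so that every subset of $Y$ has a
cover. For $u\notin B$, let $p_u=\Pr[u\in Y]$, and let $E_u$ be the event that
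$\sigma(Y\setminus\{u\})$ misses $u$. This event is independent of whether
$u\in Y$.

Suppose $u\in Y$ and $E_u$ holds. Then $u$ lies in the set $Z$ of
Lemma~\ref{lem:basis}, since otherwise $Z\subseteq Y\setminus\{u\}\subseteq Y$
would give $\sigma(Y\setminus\{u\})=\sigma(Y)$. Hence
$\sum_{u\notin B}p_u\Pr[E_u]\le b$. Next, with $x=Lw(u)/(2t)$,
Lemma~\ref{lem:sample} gives $1-p_u\le e^{-x}\le1/(1+x)$, and so
$w(u)(1-p_u)\le(2t/L)\,p_u$. The family $\sigma(Y)$ misses $u$ exactly when
$u\notin Y$ and $E_u$ holds. The expected weight it misses outside $B$ is
therefore
\[
  \sum_{u\notin B}w(u)(1-p_u)\Pr[E_u]\le\frac{2tb}{L}\le\frac{\eps}{2}\OPT.
\]
By Markov's inequality and Lemma~\ref{lem:sample}, one sample gives cost at
most $(1+\eps)\OPT$ with probability at least $2^{-L-1}$. All samples fail with
probability at most $e^{-2}<1/4$. Stopping after four times the bound on the
expected running time adds at most $1/4$ to the failure probability.
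\end{proof}

\begin{corollary}
Weighted \COV{} has a randomized EPAS on set systems whose incidence matrix is
balanced, and in particular when it is totally unimodular.
\end{corollary}

\begin{proof}
Submatrices of balanced matrices are balanced. In a balanced system in which
every element lies in some set, the minimum size of a cover equals the maximum
number of elements no two of which lie in a common set~\cite{FHO}. An element
in no set is a witness by itself. So the $k$-Helly number is at most $k+1$.
\end{proof}

Balanced systems include all chains of nested sets, whose semi-ladder index is
unbounded. In the other direction, semi-ladder index at most $d$ gives
$k$-Helly number at most the bound $\nu$ from Lemma~\ref{lem:cert}; see
also~\cite{FPST}. To see this, grow the tree of that lemma for $(Y,\cS')$ with
$j$ coordinates, calling a state open when $W\ne\emptyset$ and choosing any
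$u\in W$. If $Y$ has no cover by $j$ sets, every state is open. The walk in
that proof then shows that the chosen elements have no such cover.

\section{Conclusion}\label{sec:conclusion}

On deletion-closed classes, randomized finite-factor FPT approximation of the
residual is equivalent to the exact problem. The factor that this guarantees
is $1+\delta k$ for every fixed $\delta>0$, and no sublinear factor is
guaranteed unless $\Wone$ has randomized FPT algorithms. For colorful clauses
of bounded semi-ladder index, the guarantee improves to an approximation
scheme.

Two questions remain. First, our hard coverage class is closed under deleting
elements, but its exact algorithm relies on sets that cannot be deleted. We do
not know whether an FPT algorithm for \textsc{Set Cover} implies an EPAS for
\COV{} on every class closed under both kinds of deletion. Second, we do not
know whether Theorem~\ref{thm:transfer} can be derandomized.

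\begin{thebibliography}{99}\small

\bibitem{ALW} A.~Abboud, K.~Lewi, and R.~Williams.
Losing weight by gaining edges. In \emph{ESA}, 2014.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding. \emph{J. ACM}, 42(4), 1995.

\bibitem{BKL} A.~Badanidiyuru, R.~Kleinberg, and H.~Lee.
Approximating low-dimensional coverage problems. In \emph{SoCG}, 2012.

\bibitem{BK} P.~Berman and M.~Karpinski.
Approximating minimum unsatisfiability of linear equations.
In \emph{SODA}, 2002.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor. \emph{Inform. Process. Lett.}, 24(6), 1987.

\bibitem{Clarkson} K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is
small. \emph{J. ACM}, 42(2), 1995.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx,
M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

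\bibitem{FPST} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
Progressive algorithms for domination and independence.
In \emph{STACS}, 2019.

\bibitem{FKLM} A.~E. Feldmann, Karthik C.~S., E.~Lee, and P.~Manurangsi.
A survey on approximation in parameterized complexity: Hardness and
algorithms. \emph{Algorithms}, 13(6):146, 2020.

\bibitem{FGK} M.~R. Fellows, J.~Guo, and I.~A. Kanj.
The parameterized complexity of some minimum label problems.
\emph{J. Comput. Syst. Sci.}, 76(8), 2010.

\bibitem{FHO} D.~R. Fulkerson, A.~J. Hoffman, and R.~Oppenheim.
On balanced matrices. \emph{Math. Programming Study}, 1, 1974.

\bibitem{GW96} B.~G\"artner and E.~Welzl.
Linear programming---randomization and abstract frameworks.
In \emph{STACS}, 1996.

\bibitem{GW01} B.~G\"artner and E.~Welzl.
A simple sampling lemma: Analysis and applications in geometric optimization.
\emph{Discrete Comput. Geom.}, 25(4), 2001.

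\bibitem{Guillemot} S.~Guillemot.
Parameterized covering in semi-ladder-free hypergraphs, 2025.

\bibitem{GK} V.~Guruswami and S.~Kopparty.
Explicit subspace designs. \emph{Combinatorica}, 36(2), 2016.

\bibitem{GLRZ} V.~Guruswami, B.~Lin, X.~Ren, and X.~Zheng.
On the approximability of parameterized minimum monotone satisfying
assignment. arXiv:2607.06852, 2026.

\bibitem{GX} V.~Guruswami and C.~Xing.
List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to
the Singleton bound. In \emph{STOC}, 2013.

\bibitem{Halman} N.~Halman.
Discrete and lexicographic Helly-type theorems.
\emph{Discrete Comput. Geom.}, 39(4), 2008.

\bibitem{HMS} R.~Hassin, J.~Monnot, and D.~Segev.
Approximation algorithms and hardness results for labeled connectivity
problems. \emph{J. Comb. Optim.}, 14(4), 2007.

\bibitem{KSS} R.~Kar, S.~Saha, and A.~Sahu.
Parameterized approximation for minimizing uncovered elements and unsatisfied
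constraints. arXiv:2611.17951, 2026.

\bibitem{KSSmax} R.~Kar, S.~Saha, and A.~Sahu.
Parameterized approximation of Max $k$-Weight CSP: A dichotomy for Boolean
languages. arXiv:2610.39751, 2026.

\bibitem{KL} M.~Kearns and M.~Li.
Learning in the presence of malicious errors.
\emph{SIAM J. Comput.}, 22(4), 1993.

\bibitem{Kundu} M.~Kundu, S.~Saha, S.~Saurabh, and A.~Upasana.
Fixed budget vs.\ covering target: The partial set cover boundary for bounded
VC-dimension. arXiv:2608.03801, 2026.

\bibitem{Lin} B.~Lin.
Constant approximating $k$-Clique is W[1]-hard. In \emph{STOC}, 2021.

\bibitem{LCLLZ} Y.~Liu, Y.~Chen, S.~Li, B.~Lin, and X.~Zheng.
On Average Baby PIH and its applications. In \emph{STACS}, 2025.

\bibitem{SF} P.~Skowron and P.~Faliszewski.
Chamberlin--Courant rule with approval ballots: Approximating the MaxCover
problem with bounded frequencies in FPT time.
\emph{J. Artif. Intell. Res.}, 60, 2017.

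\end{thebibliography}
\end{document}
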